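# Lipschitz Pseudomonotone Variational Inequalities over ρ-Demicontractive Fixed Point Sets in ℝⁿ: Superpolynomial but Subexponential Oracle Complexity at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods for a pseudomonotone variational inequality coupled with a ρ-demicontractive fixed point problem are usually analyzed under the hypothesis that the two problems share a solution. We drop this hypothesis and treat the fixed point set as a constraint inside a compact convex subset of $\mathbb R^n$. The goal is a point whose fixed point residual and gap are at most $\varepsilon\le 1$. For Lipschitz pseudomonotone operators, with the diameter, the operator bounds and ρ fixed, an extragradient method that keeps its cuts reaches this goal in $(n/\varepsilon)^{O(\sqrt n\log^3 n)}$ evaluations. Conversely, in the worst case, deterministic methods need $2^{\Omega(n^{1/3})}$ evaluations for $\varepsilon=n^{-1/3}$, and randomized methods need $2^{\Omega(n^{1/4})}$ for $\varepsilon=n^{-1/2}$. These lower bounds hold for a known skew-symmetric linear operator on the unit ball and continuous quasi-nonexpansive mappings. Thus no method is polynomial in $n$ and $1/\varepsilon$, although the problem is subexponential in $n$ at inverse-polynomial accuracy. The exponents of the upper and lower bounds do not match.

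**Keywords:** variational inequalities; fixed point constraint; demicontractive mapping; extragradient method; oracle complexity

**MSC:** 47H09; 47J20; 65K15; 68Q17; 90C60

## 1. Introduction

Let $\mathcal Y$ be a nonempty, compact and convex subset of $\mathbb R^n$, equipped with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This paper concerns the cost of solving a variational inequality whose constraint is accessible only through a fixed point mapping.

For an operator $F:\mathcal Y\to\mathbb R^n$, the variational inequality problem reads:

$$\text{Find } r^*\in\mathcal Y \text{ such that } \langle F(r^*),y-r^*\rangle\ge 0,\quad\forall y\in\mathcal Y. \tag{1}$$

We write $VI(\mathcal Y,F)$ for its solution set. The standard tools for (1) are the extragradient method [1] and its variants [2,3].

Now let $\mathcal T:\mathbb R^n\to\mathbb R^n$ be ρ-demicontractive, with fixed point set $Fix(\mathcal T)$. Following Tan et al. [4], Khunpanuk, Panyanak and Pakkaranang [5] combined extragradient steps with relaxed steps of $\mathcal T$. They proved strong convergence in Hilbert spaces, provided that

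$$Fix(\mathcal T)\cap VI(\mathcal Y,F)\neq\emptyset. \tag{2}$$

Their motivation is the class of models with fixed point constraints. Under (2), however, the constraint only selects among the solutions of (1). When it is binding, the problem to be solved is:

$$\text{Find } r^*\in D:=\mathcal Y\cap Fix(\mathcal T) \text{ such that } \langle F(r^*),y-r^*\rangle\ge 0,\quad\forall y\in D. \tag{3}$$

For quasi-nonexpansive $\mathcal T$, the hybrid steepest descent method [6] solves (3) asymptotically under additional hypotheses, and it has been applied to hierarchical equilibria [7]. Polynomial rates are known when the constraint is the solution set of a monotone problem [8,9]. Cutting-plane methods solve monotone variational inequalities on a convex body in polynomially many steps [10], but their bounds involve an inscribed ball, and $D$ may have empty interior. This leads to the following question:

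*Without the hypothesis (2), can problem (3) be solved to accuracy ε with a number of evaluations that is polynomial in n and 1/ε? If it cannot, is a cost exponential in n unavoidable?*

Both answers are negative. Normalize the diameter and the operator bounds, fix ρ, and take $\varepsilon=n^{-a}$ with a fixed $a\ge 1/3$. For Lipschitz pseudomonotone $F$ and large $n$, Theorems 1 and 2 place the optimal worst-case number of evaluations of a deterministic method between

$$2^{c\,n^{1/3}}\quad\text{and}\quad 2^{C\sqrt n\,\log^4 n}.$$

Theorem 3 gives the lower bound $2^{c\,n^{1/4}}$ for randomized methods when $a\ge1/2$, even for $n$-Lipschitz mappings $\mathcal T$. For comparison, the common solution problem (2) is polynomial (Example 1), whereas Brouwer fixed points require exponentially many evaluations [11].

The proofs draw on several earlier ideas. Keeping all cuts is familiar from shrinking projection methods [12]. Bounding the number of phases of an algorithm by the size of a triangular sign pattern is an idea of Assos et al. [13]. Forster et al. [14] determined the optimal margin of this pattern. Alon et al. [15] showed that its approximate rank, at size $N$ and constant error, lies between the orders $\log^2N$ and $\log^3N$.

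Those results do not suffice here. For a rank-$n$ matrix with this pattern, whose entries vary in modulus by a factor $Q$, the margin argument gives only $\log N=O(Q\sqrt n)$. Our main tool, Lemma 5, makes the dependence on $Q$ logarithmic. Its strategy of finding a large, nearly vanishing rectangle and then splitting the rank comes from work on the log-rank conjecture [16,17]. The lower bounds use resisting oracles [18], hidden random directions [19] and random projections [20].

Section 2 collects definitions and classical facts. Section 3 presents the algorithm and proves the bounds. Section 4 gives examples on both sides of the boundary of polynomial solvability, and Section 5 discusses the results.

## 2. Preliminaries

The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies, for all $u$ and all $w\in C$:

1. $\langle u-P_Cu,\,w-P_Cu\rangle\le0$;
2. $\|P_Cu-w\|^2\le\|u-w\|^2-\|u-P_Cu\|^2$.

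Both $P_C$ and $I-P_C$ are nonexpansive. We write $t_+=\max\{t,0\}$. For a matrix $B$, the Schatten norm $\|B\|_r$ is the $\ell^r$ norm of its singular values.

**Definition 1.** The operator $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),x-y\rangle\le0$ for all $x,y\in\mathcal Y$. The mapping $\mathcal T$ is *ρ-demicontractive*, where $0\le\rho<1$, if $Fix(\mathcal T)\neq\emptyset$ and
$$\|\mathcal Tx-p\|^2\le\|x-p\|^2+\rho\|x-\mathcal Tx\|^2,\quad\forall x\in\mathbb R^n,\ p\in Fix(\mathcal T).$$
Equivalently, for every $x$,
$$Fix(\mathcal T)\subset H(x):=\Big\{w:\langle x-\mathcal Tx,\,x-w\rangle\ge\tfrac{1-\rho}{2}\|x-\mathcal Tx\|^2\Big\}.$$
If $\rho=0$, then $\mathcal T$ is called *quasi-nonexpansive*.

**Definition 2.** A point $x\in\mathcal Y$ is an *ε-solution* of (3) if
$$\|x-\mathcal Tx\|\le\varepsilon\quad\text{and}\quad\langle F(x),x-y\rangle\le\varepsilon,\quad\forall y\in D.$$

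If $F$ is continuous and $I-\mathcal T$ is demiclosed at zero, every cluster point of ε-solutions as $\varepsilon\to0$ solves (3). For skew-symmetric linear $F$, the gap above equals the dual gap used in [8].

**Definition 3.** A *method* is a measurable rule that evaluates $\mathcal T$ at a prescribed number of adaptively chosen points of $\mathbb R^n$ and then returns a point. A *randomized* method may also use a random seed. In the lower bounds, $\mathcal Y$ and $F$ are known to the method, and all other computation is free.

**Lemma 1.** *The following classical statements hold in Euclidean spaces.*

1. *(Hilbert's inequality [21], applied coordinatewise.)*
$$\sum_{j\ne k}\frac{\langle a_j,b_k\rangle}{k-j}\le\pi\Big(\sum_j\|a_j\|^2\Big)^{1/2}\Big(\sum_k\|b_k\|^2\Big)^{1/2}.$$
2. *(Grothendieck's inequality [22].) If $\sum E_{pq}x_py_q\le\beta$ for all signs $x_p,y_q$, then $\sum E_{pq}\langle a_p,b_q\rangle\le2\beta$ for all vectors $a_p,b_q$ of norm at most one.*
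3. *(The pinching inequality [23], applied to $BB^T$.) If $\Pi$ is an orthogonal projector and $r\ge2$, then $\|\Pi B\|_r^r+\|(I-\Pi)B\|_r^r\le\|B\|_r^r$.*
4. *(Hartman–Stampacchia [24].) If $C$ is nonempty, compact and convex and $F$ is continuous, then $VI(C,F)\ne\emptyset$.*

We identify $\mathbb C^\nu$ with $\mathbb R^{2\nu}$. The Hermitian product is denoted by $(x|y)$, so that $\langle x,y\rangle=\operatorname{Re}(x|y)$.

**Lemma 2.** *Let $\omega_\sigma\in\mathbb C^\nu$ be finitely many independent centered Gaussian vectors with real covariance $I/(2\nu)$, and put $Uz=\sum_\sigma z_\sigma\omega_\sigma$ for complex $z$. For fixed $x,z,z'$ of norm at most one and $0<t<1$,*
$$\mathbb P\big(|(x|Uz)|>t\big)\le e^{-\nu t^2},\qquad \mathbb P\big(|\langle Uz,Uz'\rangle-\langle z,z'\rangle|>t\big)\le4e^{-\nu t^2/4}.$$

The first estimate is the tail of a complex Gaussian variable. The second follows by polarization from $\mathbb P(|\chi^2_d/d-1|>t)\le2e^{-dt^2/8}$ [25].

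The upper bound is proved under the following conditions:

**(C1)** $\mathcal Y$ has diameter at most $R$, and $D=\mathcal Y\cap Fix(\mathcal T)\ne\emptyset$;

**(C2)** $F$ is pseudomonotone and $L$-Lipschitz on $\mathcal Y$, and $\|F\|\le M$ there;

**(C3)** $\mathcal T$ is ρ-demicontractive.

## 3. Main Results

We first analyze the following method, and then construct the hard problems.

---

**Algorithm 1** Extragradient Method with Accumulated Cuts.

**Step 0:** Choose $\varepsilon>0$ and $u_1\in\mathcal Y$. Put $C_1=\mathcal Y$, $\lambda=1/(2L)$ and $k=1$.

**Step 1:** Compute $y_k=P_{C_k}(u_k-\lambda F(u_k))$ and $z_k=P_{C_k}(u_k-\lambda F(y_k))$.

**Step 2:** If $3LR\|u_k-y_k\|\le\varepsilon$ and $\|y_k-\mathcal Ty_k\|\le\varepsilon$, return $y_k$.

**Step 3:** Put $C_{k+1}=C_k\cap H(y_k)$ and $u_{k+1}=P_{C_{k+1}}(z_k)$. Increase $k$ by one and repeat from Step 1.

---

Each iteration evaluates $F$ twice and $\mathcal T$ once. Every $C_k$ contains $D$, so the projections are well defined. Set
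$$\Delta=\varepsilon^2\min\Big\{\frac1{18L^2R^2},\ \frac{(1-\rho)^2}{12}\Big\}.$$

**Lemma 3.** *Assume (C1)–(C3). A point returned by Algorithm 1 is an ε-solution. If the algorithm does not stop at iteration $k$, then*
$$\|u_{k+1}-w\|^2\le\|u_k-w\|^2-\Delta+\frac1L\langle F(y_k),w-y_k\rangle,\quad\forall w\in C_{k+1}. \tag{4}$$

**Proof.** For $w\in C_k$, the definition of $y_k$ gives $\langle F(u_k),y_k-w\rangle\le2LR\|u_k-y_k\|$. Hence $\langle F(y_k),y_k-w\rangle\le3LR\|u_k-y_k\|$, which proves the first assertion.

The definition of $z_k$ gives
$$\begin{aligned}\|z_k-w\|^2\le{}&\|u_k-w\|^2-\|u_k-y_k\|^2-\|y_k-z_k\|^2\\&+2\langle u_k-\lambda F(y_k)-y_k,\,z_k-y_k\rangle+2\lambda\langle F(y_k),w-y_k\rangle.\end{aligned}$$
Since $z_k\in C_k$, the fourth term on the right is at most
$$2\lambda\langle F(u_k)-F(y_k),z_k-y_k\rangle\le\tfrac12\|u_k-y_k\|^2+\tfrac12\|y_k-z_k\|^2.$$
For $w\in C_{k+1}$ we also have $\|u_{k+1}-w\|^2\le\|z_k-w\|^2-\|u_{k+1}-z_k\|^2$. Finally, $u_{k+1}\in H(y_k)$ implies
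$$\tfrac12\|y_k-z_k\|^2+\|u_{k+1}-z_k\|^2\ge\tfrac13\|y_k-u_{k+1}\|^2\ge\tfrac{(1-\rho)^2}{12}\|y_k-\mathcal Ty_k\|^2.$$
One of the two tests in Step 2 fails, so (4) follows. □

The next two lemmas concern matrices with a triangular sign pattern.

**Lemma 4.** *Let $S$ be a finite ordered set, and let $A_{pq}=\langle a_p,b_q\rangle$ for $p,q\in S$, where $\|a_p\|,\|b_q\|\le1$. Suppose that $A_{pq}\ge0$ for $p<q$ and $A_{pq}\le0$ for $p>q$. If $W$ is a positive integer and $|S|\ge2^W$, there are $S_1,S_2\subset S$ such that*
$$|S_1|,|S_2|\ge\tfrac12e^{-7W}|S|,\qquad\frac1{|S_1||S_2|}\sum_{p\in S_1,\,q\in S_2}A_{pq}^2\le\frac{49}{W^2}.$$

**Proof.** Write $\mu(X,X')$ for the mean of $A$ over $X\times X'$. Take $m=2^W$ consecutive disjoint blocks of $S$, each of size $\lfloor|S|/m\rfloor$. Apply Lemma 1(1) to the block averages of the $a_p$ and of the $b_q$. Every term on the left is nonnegative, the right side is at most $\pi m$, and
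$$\sum_{1\le j<k\le m}\frac1{k-j}=m\sum_{l=2}^m\frac1l\ge\frac{mW}2.$$
Hence there is a block $X_1$, preceding a block $X_2$, with $\mu(X_1,X_2)\le2\pi/W$. All entries on $X_1\times X_2$ are nonnegative.

Choose nonempty $S_1\subset X_1$ and $S_2\subset X_2$ that minimize
$$\mu(S_1,S_2)+\frac1{W^2}\ln\frac{|X_1||X_2|}{|S_1||S_2|}.$$
Both terms are nonnegative, and the minimum is at most $2\pi/W$. Thus $\mu:=\mu(S_1,S_2)\le2\pi/W$ and $|S_j|\ge e^{-2\pi W}|X_j|$. Since $2\pi+\ln2<7$, the size bounds hold.

On $S_1\times S_2$ put $E_{pq}=(A_{pq}-\mu)/(|S_1||S_2|)$. By minimality, the sum of $E$ over a subrectangle of relative size $\theta$ is at least
$$-\frac{\theta\ln(1/\theta)}{W^2}\ge-\frac1{eW^2}.$$
The total sum of $E$ is zero. For signs $x_p,y_q$, the set where $x_py_q=-1$ consists of two disjoint rectangles. Therefore
$$\sum E_{pq}x_py_q=-2\sum_{x_py_q=-1}E_{pq}\le\frac4{eW^2}.$$
By Lemma 1(2), $\sum E_{pq}A_{pq}\le3/W^2$. The left side is the mean of $A_{pq}^2$ minus $\mu^2$, and $4\pi^2+3<49$. □

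**Lemma 5.** *Let $A$ be a real $N\times N$ matrix of rank at most $n$, and let $0<\gamma\le\Gamma$. Suppose that*
$$\gamma\le A_{pq}\le\Gamma\quad(p<q),\qquad-\Gamma\le A_{pq}\le-\gamma\quad(p\ge q).$$
*Put $r=\max\{2,\log_2n\}$ and $W=\lceil448r^2\sqrt n\rceil$. Then*
$$\ln N\le8W\Big(1+8r\ln\frac{2n\Gamma}{\gamma}\Big). \tag{5}$$

**Proof.** A *factorization on* $S\subset\{1,\dots,N\}$ is a representation
$$A_{pq}=\langle a_p,Bb_q\rangle\quad(p,q\in S),\qquad\|a_p\|,\|b_q\|\le1,$$
where $a_p\in\mathbb R^n$ and the $b_q$ lie in any Euclidean space. Its *cost* is $\|B\|_r$. If $S\ne\emptyset$, the cost is at least $\gamma$.

**Claim 1:** *There is a factorization on $\{1,\dots,N\}$ of cost at most $2n\Gamma$.*

Among the rows of $A$, choose a basis of the row space spanning the largest volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Let $a_p$ be the coefficient vector of row $p$, divided by $\sqrt n$. Let $b_q$ list the entries of the basis rows in column $q$, divided by $\Gamma\sqrt n$. Pad both with zeros to length $n$, and take $B=n\Gamma I$. The claim follows because $n^{1/r}\le2$.

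**Claim 2:** *If $|S|\ge2^W$ and $S$ has a factorization of cost $\kappa$, then some $S'\subset S$ with $|S'|\ge e^{-8W}|S|$ has a factorization of squared cost at most $(1-\frac1{4r})\kappa^2$.*

Rescale so that $\kappa=1$. Then $\|Bb_q\|\le1$, and Lemma 4 provides $S_1$ and $S_2$. Put
$$\zeta=\frac{7\sqrt n}W\le\frac1{64r^2},\qquad\Sigma=\frac1{|S_1|}\sum_{p\in S_1}a_pa_p^T.$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues at least $\zeta/n$, and let $\Pi'=I-\Pi$. Then
$$\frac1{|S_1|}\sum_{p\in S_1}\|\Pi'a_p\|^2=\operatorname{tr}(\Pi'\Sigma)\le\zeta,$$
$$\frac1{|S_2|}\sum_{q\in S_2}\|\Pi Bb_q\|^2\le\frac n{\zeta|S_2|}\sum_{q\in S_2}\langle Bb_q,\Sigma Bb_q\rangle\le\frac{49n}{\zeta W^2}=\zeta.$$
Consequently, there are subsets $S_1'\subset S_1$ and $S_2'\subset S_2$, each containing at least half of the elements, such that
$$\|\Pi'a_p\|^2\le2\zeta\quad(p\in S_1'),\qquad\|\Pi Bb_q\|^2\le2\zeta\quad(q\in S_2').$$
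Both subsets have at least $e^{-8W}|S|$ elements.

By Lemma 1(3), one of $\|\Pi B\|_r^2$ and $\|\Pi'B\|_r^2$ is at most $2^{-2/r}\le1-1/r$. Set
$$\alpha^2=\frac1{8r},\qquad\vartheta=1+\frac{2\zeta}{\alpha^2}\le1+\frac1{4r}.$$

If $\|\Pi B\|_r^2\le1-1/r$, take $S'=S_1'$, keep the $b_q$, and define
$$a_p'=\vartheta^{-1/2}(\Pi+\alpha^{-1}\Pi')a_p,\qquad B'=\vartheta^{1/2}(\Pi+\alpha\Pi')B.$$
This is a factorization on $S'$, and
$$\|B'\|_r^2=\vartheta\,\|B^T\Pi B+\alpha^2B^T\Pi'B\|_{r/2}\le\vartheta\big(1-\tfrac1r+\alpha^2\big).$$

Otherwise, take $S'=S_2'$, keep the $a_p$, and define
$$b_q'=\vartheta^{-1/2}\big(b_q,\ \alpha^{-1}\Pi Bb_q\big),\qquad B'=\vartheta^{1/2}\,[\,\Pi'B\ \ \ \alpha I\,].$$
This is again a factorization on $S'$. Since $\|I\|_{r/2}=n^{2/r}\le4$,
$$\|B'\|_r^2=\vartheta\,\|\Pi'BB^T\Pi'+\alpha^2I\|_{r/2}\le\vartheta\big(1-\tfrac1r+4\alpha^2\big).$$
In both cases $\|B'\|_r^2\le(1+\frac1{4r})(1-\frac1{2r})\le1-\frac1{4r}$, which proves Claim 2.

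Starting from Claim 1, we can apply Claim 2 a total of $t=\lfloor\ln N/(8W)\rfloor$ times and retain a nonempty set. Hence $\gamma^2\le(2n\Gamma)^2e^{-t/(4r)}$, and (5) follows. □

**Theorem 1.** *Let $n\ge2$, assume (C1)–(C3), and put $Q=2+R^2/\Delta+MR/(L\Delta)$. Algorithm 1 returns an ε-solution of (3) after at most*
$$(nQ)^{C\sqrt n\,\ln^3n}$$
*iterations, where $C$ is an absolute constant.*

**Proof.** Put $m=\lceil2R^2/\Delta\rceil$ and $\gamma=L\Delta/4$. Suppose that the first $Nm$ iterations do not stop. Split them into $N$ consecutive *epochs* of length $m$, and define
$$C^{(p)}=C_{(p-1)m+1},\qquad\ell_p(w)=\frac1m\sum_{k=(p-1)m+1}^{pm}\langle F(y_k),w-y_k\rangle.$$

**Claim 1:** *$\ell_p(w)\ge2\gamma$ for all $w\in C^{(p+1)}$.*

Summing (4) over epoch $p$ gives $0\le R^2-m\Delta+(m/L)\ell_p(w)$. The claim follows from $R^2/m\le\Delta/2$.

**Claim 2:** *For each $q\le N$, there is $w_q\in C^{(q)}$ such that $\ell_p(w_q)\le0$ for all $p\ge q$.*

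Choose $w_q\in VI(C^{(q)},F)$ by Lemma 1(4). Pseudomonotonicity gives $\langle F(y),w_q-y\rangle\le0$ for all $y\in C^{(q)}$. Every $y_k$ from an epoch $p\ge q$ belongs to $C^{(q)}$.

**Claim 3:** *$\ln N=O(\sqrt n\,\ln^3n\,\ln(nQ))$.*

Put $A_{pq}=\ell_p(w_q)-\gamma$. The functions $\ell_p-\gamma$ are affine, so $A$ has rank at most $n+1$. If $p<q$, then $w_q\in C^{(p+1)}$, and Claim 1 gives $A_{pq}\ge\gamma$. If $p\ge q$, Claim 2 gives $A_{pq}\le-\gamma$. Moreover, $|A_{pq}|\le MR+\gamma\le4Q\gamma$. Lemma 5 now proves the claim.

Since $m\le2Q$, the iteration bound follows. The output is an ε-solution by Lemma 3. □

We now construct the hard problems. Fix an integer $h\ge1$, and put
$$N=2^h,\qquad b=\frac1{12h},\qquad\eta=\frac b{16}=\frac1{192h}.$$
Consider the complete binary tree with leaves $1,\dots,N$, ordered from left to right. For an internal node $v$, let $L_v$ and $R_v$ be the sets of leaves below its left and right child.

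Introduce two complex coordinates $p_v,q_v$ for each internal node, and one complex coordinate $f_j$ for each leaf. Give them the *release times*
$$t(p_v)=1,\qquad t(q_v)=\min R_v,\qquad t(f_j)=j+1.$$
For each leaf $j$, define a vector $d_j$ by $d_j(f_j)=1/2$ and
$$\big(d_j(p_v),d_j(q_v)\big)=\begin{cases}(\sqrt b,\ \mathrm i\sqrt{2b}),&j\in L_v,\\(\mathrm i\sqrt b,\ \sqrt{2b}),&j\in R_v.\end{cases}$$
All its other coordinates are zero. Let $d_j^{[k]}$ be obtained from $d_j$ by setting to zero the coordinates released after time $k$.

**Lemma 6.** *We have $\|d_j\|^2=1/2$ and $\sum_\sigma|d_j(\sigma)|\le2\sqrt h$. For $1\le j,k\le N$,*
$$\langle\mathrm id_k^{[k]},d_j^{[k+1]}\rangle=\begin{cases}b,&j\ne k,\\0,&j=k.\end{cases}$$

**Proof.** The vector $d_j$ has $2h+1$ nonzero coordinates and squared norm $3bh+1/4=1/2$. This gives the first two assertions.

A coordinate contributes nothing to the inner product if $d_j$ and $d_k$ agree there or if one of them vanishes there. This settles the case $j=k$. For $j\ne k$, it leaves only $p_v$ and $q_v$, where $v$ is the lowest common ancestor of $j$ and $k$. If $k\in L_v$, then $p_v$ contributes $b$, and $q_v$ has not been released at time $k$. If $k\in R_v$, then $p_v$ contributes $-b$ and $q_v$ contributes $2b$. □

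These vectors live in a space of exponential dimension. We map them into $\mathbb C^\nu$ by the random map $U$ of Lemma 2, assuming that $\nu\eta^2\ge400h$. Let $Z$ consist of the coordinate vectors and all vectors $d_j^{[k]}$ and $\mathrm id_j^{[k]}$ with $1\le k\le N+1$. Then $|Z|\le7N^2$. By Lemma 2, with probability at least $0.99$,
$$|\langle Uz,Uz'\rangle-\langle z,z'\rangle|\le\eta,\quad\forall z,z'\in Z. \tag{6}$$
In particular, (6) gives $\|\omega_\sigma\|\le2$ and $\|Ud_j^{[k]}\|^2\le1/2+\eta$.

For $1\le k\le N$ and $x\in\mathbb C^\nu$, define
$$K_k=\operatorname{conv}\{Ud_j^{[k+1]}:1\le j\le N\},\qquad K=K_N=\operatorname{conv}\{Ud_j:1\le j\le N\},$$
$$\delta_k(x)=\|x-P_{K_k}x\|,\qquad e_k(x)=\frac{x-P_{K_k}x}{\max\{\delta_k(x),\eta\}},$$
$$c_k(x)=\min\{(\delta_k(x)-2\eta)_+,\eta\}\,e_k(x).$$
The maps $e_k$ and $c_k$ depend only on the $\omega_\sigma$ with $t(\sigma)\le k+1$.

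We call a point $x$ with $\|x\|\le1$ *$k$-blind* if all of the numbers
$$\langle x,\omega_{f_k}\rangle,\qquad\langle\mathrm ix,U(d_k-d_k^{[k]})\rangle,\qquad\langle e_k(x),U(d_j-d_j^{[k+1]})\rangle\quad(1\le j\le N) \tag{7}$$
have modulus at most $\eta$.

**Lemma 7.** *Assume (6), and let $x$ be $k$-blind.*

1. *For every $z\in K$, we have $\langle c_k(x),x-z\rangle\ge\|c_k(x)\|\,(\|c_k(x)\|+\eta)$.*
2. *If $\langle\mathrm ix,x-Ud_k\rangle\le\eta$, then $\|c_k(x)\|=\eta$.*

**Proof.** (1) We may assume $c_k(x)\ne0$, so that $e_k(x)$ is a unit vector. The projection inequality gives $\langle e_k(x),x-Ud_j^{[k+1]}\rangle\ge\delta_k(x)$. By (7),
$$\langle e_k(x),x-Ud_j\rangle\ge\delta_k(x)-\eta\ge\|c_k(x)\|+\eta.$$
Take convex combinations over $j$.

(2) Suppose $\|c_k(x)\|<\eta$. Then $\|x-y\|<3\eta$ for some convex combination $y=\sum_j\theta_jUd_j^{[k+1]}$. By (6) and (7),
$$\theta_k/2-\eta\le\langle y,\omega_{f_k}\rangle\le7\eta,$$
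so $\theta_k\le16\eta\le1/2$. Using (7), (6) and Lemma 6, we obtain
$$\begin{aligned}\langle\mathrm ix,x-Ud_k\rangle&\ge\langle x,\mathrm iUd_k^{[k]}\rangle-\eta\ge\langle y,U(\mathrm id_k^{[k]})\rangle-4\eta\\&\ge b(1-\theta_k)-5\eta\ge3\eta.\end{aligned}$$
This contradicts the hypothesis. □

Now take $\nu=\lfloor(n-1)/2\rfloor$, write $\mathbb R^n=\mathbb C^\nu\oplus\mathbb R^{n-2\nu}$, and fix a unit vector $\mathbf e$ in the second summand. For $w\in\mathbb R^n$, let $x(w)$ be its component in $\mathbb C^\nu$, and let $s(w)=\langle w,\mathbf e\rangle$. Set
$$\mathcal Y=\{w:\|w\|\le1\},\qquad F(w)=\mathrm i\,x(w). \tag{8}$$
The operator $F$ is linear and skew-symmetric, so (C2) holds with $L=M=1$.

For $s^*\in[0,1/2]$, put $D=K+s^*\mathbf e$. Under (6), $D\subset\mathcal Y$. Call a continuous map $g:\mathcal Y\to\mathbb R^n$ *admissible* if
$$\langle g(w),w-z\rangle\ge\|g(w)\|^2,\quad\forall w\in\mathcal Y,\ z\in D.$$
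For each $w$, the values allowed by this condition form a convex set containing zero. With $\xi=2^{-N-5}$, define
$$g_0(w)=\tfrac12\big(\xi-|s(w)-s^*|\big)_+(w-P_Dw)+\tfrac12P_{[-\xi,\xi]}\big(s(w)-s^*\big)\,\mathbf e.$$
This term rules out fixed points outside $D$. When $|s(w)-s^*|\ge\xi$, it equals $\pm\xi\mathbf e/2$ and reveals only a sign.

**Lemma 8.** *Assume (6). Let $g_1$ be admissible, put $g=(g_0+g_1)/2$, and define*
$$\mathcal Tw=P_{\mathcal Y}w-g(P_{\mathcal Y}w). \tag{9}$$
*Then $\mathcal T$ is continuous and quasi-nonexpansive, and $Fix(\mathcal T)=D$.*

**Proof.** The map $g_0$ is the average of two admissible maps, so $g_0$ and $g$ are admissible. Taking $z=w$ shows that $g$ vanishes on $D$.

For $w\in\mathcal Y\setminus D$ we have $\langle g_0(w),w-P_Dw\rangle>0$. Indeed, the second term of $g_0$ contributes positively if $s(w)\ne s^*$, and the first does so otherwise. Thus $g$ vanishes only on $D$. Finally, for $z\in D$ and $w\in\mathbb R^n$,
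$$\|\mathcal Tw-z\|^2\le\|w-z\|^2-\|w-P_{\mathcal Y}w\|^2-\|g(P_{\mathcal Y}w)\|^2.$$
The assertions follow. □

Both lower bounds use a *simulated run*. Given a method with fewer than $N$ evaluations, pad it to $N-1$ evaluations and regard its output as query number $N$. Let $w_k$ be the projection of query $k$ onto $\mathcal Y$, and put $x_k=x(w_k)$ and $s_k=s(w_k)$. Draw $s^*$ uniformly from $[0,1/2]$, independently of $U$ and of the seed. Answer query $k$ by
$$w_k-\tfrac12\varphi_k-\tfrac14\xi\operatorname{sgn}(s_k-s^*)\,\mathbf e,\qquad\operatorname{sgn}0:=1. \tag{10}$$
The vector $\varphi_k$, specified below, depends only on $w_1,\dots,w_k$ and on the $\omega_\sigma$ with $t(\sigma)\le k+1$.

Such a run has two properties.

- **(P1)** By induction, $w_k$ depends only on the seed, on $s^*$, and on the $\omega_\sigma$ with $t(\sigma)\le k$.
- **(P2)** With probability at least $7/8$, $|s_k-s^*|\ge\xi$ for all $k\le N$. Indeed, once $U$ and the seed are fixed, the run depends on $s^*$ only through the signs in (10). All possible $s_k$ therefore lie in a set of fewer than $2^N$ numbers that does not depend on $s^*$. The failure probability is at most $2^N\cdot4\xi=1/8$.

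**Theorem 2.** *Let $n\ge400^3$ and $0<\varepsilon\le n^{-1/3}$, and let $\mathcal Y,F$ be given by (8). For every deterministic method using fewer than $2^{\lfloor n^{1/3}/400\rfloor}$ evaluations, there is a continuous quasi-nonexpansive $\mathcal T$ with $Fix(\mathcal T)\subset\mathcal Y$ for which the output is not an ε-solution.*

**Proof.** Take $h=\lfloor n^{1/3}/400\rfloor$. Since $\nu\ge n/4$, we have $\nu\eta^2\ge400h$. Also $\varepsilon<\eta/2$. In (10), use $\varphi_k=c_l(x_l)$, where $l$ is the first index with $w_l=w_k$.

**Claim 1:** *There is an outcome in which (6) holds, every $x_k$ is $k$-blind, and $|s_k-s^*|\ge\xi$ for all $k$.*

By (P1), the two vectors in each inner product of (7), evaluated at $x_k$, are independent. By Lemma 2, the probability that some $x_k$ is not $k$-blind is at most $N(N+2)e^{-400h}<0.01$. Combine this with (P2) and the probability of (6). Fix such an outcome.

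**Claim 2:** *The simulated run is the true run for a mapping of the form (9).*

Choose $0<\varrho\le\eta$ smaller than half of every nonzero distance between the $w_k$. Define
$$g_1(w)=\sum_l\big(1-\|w-w_l\|/\varrho\big)_+\,c_l(x_l),$$
where $l$ ranges over first occurrences. At most one term is nonzero at any $w$. Since $\varrho\le\eta$, Lemma 7(1) shows that $g_1$ is admissible. Also $g_1(w_k)=\varphi_k$, so (9) reproduces every answer (10).

**Claim 3:** *The output is not an ε-solution.*

Otherwise it lies in $\mathcal Y$ and equals $w_N$. Let $l$ be its first occurrence. Testing Definition 2 at $Ud_l+s^*\mathbf e\in D$ gives $\langle\mathrm ix_l,x_l-Ud_l\rangle\le\eta$. Hence $\|c_l(x_l)\|=\eta$ by Lemma 7(2). Since $c_l(x_l)\perp\mathbf e$, we get $\|w_N-\mathcal Tw_N\|\ge\eta/2>\varepsilon$, a contradiction. □

Against a randomized method, $\mathcal T$ must be chosen before the queries are known.

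**Theorem 3.** *Let $n\ge400^4$ and $0<\varepsilon\le n^{-1/2}$, and let $\mathcal Y,F$ be given by (8). For every randomized method using fewer than $2^{\lfloor n^{1/4}/400\rfloor}$ evaluations, there is an $n$-Lipschitz quasi-nonexpansive $\mathcal T$ with $Fix(\mathcal T)\subset\mathcal Y$ for which the output is an ε-solution with probability at most $1/4$.*

**Proof.** Take $h=\lfloor n^{1/4}/400\rfloor$ and $\tau=\eta/(4\sqrt h)$. Then $\nu\eta^2\ge\nu\tau^2\ge400h$ and $\varepsilon<\eta^2/2$.

For $l\le N$, let $\beta_l(x)$ be the largest of the numbers
$$|(x|\omega_\sigma)|\quad\big(t(\sigma)>l\big),\qquad|(e_l(x)|\omega_\sigma)|\quad\big(t(\sigma)>l+1\big). \tag{11}$$
Put $\chi_l=\min\{1,(2-\beta_l/\tau)_+\}$, $\chi_{N+1}=1$ and $c_{N+1}=0$. For $l\le N+1$, define
$$\psi_l=\min\{\chi_l,\,1-\chi_1,\dots,1-\chi_{l-1}\},\qquad\lambda_l=\frac{\psi_l^h}{\sum_j\psi_j^h}.$$
The first index with $\chi_l\ge1/2$ has $\psi_l\ge1/2$, so these weights are well defined. Set
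$$g_1(w)=\sum_{l=1}^{N+1}\lambda_l(x(w))\,c_l(x(w)). \tag{12}$$

**Claim 1:** *Under (6), $g_1$ is admissible, and both $g$ and the mapping (9) are $n$-Lipschitz.*

Let $\|x\|\le1$. If $l\le N$ and $\lambda_l(x)>0$, then $\beta_l(x)<2\tau$. By the bound on $\sum_\sigma|d_j(\sigma)|$ in Lemma 6, $x$ is $l$-blind. Admissibility follows from Lemma 7(1).

The map $e_l$ is $(1/\eta)$-Lipschitz. Thus $c_l$ is $2$-Lipschitz, and $\psi_l$ is $\Lambda$-Lipschitz with $\Lambda=2/(\eta\tau)$. Along a unit-speed segment, Hölder's inequality gives, almost everywhere,
$$\sum_l|\lambda_l'|\le2h\Lambda\,\frac{\sum_l\psi_l^{h-1}}{\sum_l\psi_l^h}\le2h\Lambda\,\frac{(N+1)^{1/h}}{\max_l\psi_l}\le12h\Lambda.$$
Since $\|c_l\|\le\eta$, the Lipschitz constant of $g_1$ is at most $2+24h/\tau\le n-1$. The map $g_0$ is $2$-Lipschitz on $\mathcal Y$, and the claim follows.

**Claim 2:** *There is a simulated run such that, with probability at least $0.85$, (6) holds, the simulated and true runs coincide, and $\chi_N(x_N)=1$.*

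Define $\varphi_k$ by (12) at $w_k$, after deleting from all lists (11) the terms with $t(\sigma)>k$. An empty maximum is zero. The modified $\chi_k$ equals one, so only indices $l\le k$ receive weight. Thus $\varphi_k$ involves only the $\omega_\sigma$ with $t(\sigma)\le k+1$, as required.

Consider a deleted term with $l\le k$. By (P1), the vector $x_k$ or $e_l(x_k)$ occurring in it is independent of its $\omega_\sigma$. For $e_k(x_k)$, this uses the restriction $t(\sigma)>k+1$ in (11). Over the whole run there are at most $6N^3$ such terms. By Lemma 2, all are at most $\tau$, except with probability at most $6N^3e^{-400h}<0.01$.

Deleting terms that are at most $\tau$ does not change $\chi_l$. On this event, therefore, $\chi_k(x_k)=1$ and $g_1(w_k)=\varphi_k$ for every $k$. Together with (6) and (P2), induction on $k$ shows that the two runs coincide.

**Claim 3:** *On the event in Claim 2, the output is not an ε-solution.*

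Suppose that it is, so that it equals $w_N$. Since $\chi_N(x_N)=1$, every index $l$ with $\lambda_l(x_N)>0$ satisfies $l\le N$, and $x_N$ is $l$-blind. By Lemma 7, each such index has $\|c_l(x_N)\|=\eta$ and
$$\langle c_l(x_N),w_N-z\rangle\ge2\eta^2,\quad\forall z\in D.$$
Hence $\langle g(w_N),w_N-z\rangle\ge\eta^2$. As $\|w_N-z\|\le2$, the residual is at least $\eta^2/2>\varepsilon$, a contradiction.

Conditionally on (6), the success probability is therefore at most $0.15/0.99<1/4$. The mapping $\mathcal T$ does not depend on the seed, so some fixed choice of $U$ and $s^*$ proves the theorem. □

## 4. Illustrations

The following analytic examples show which features cause the lower bounds. In Examples 1–3, conditions (C1)–(C3) hold, the constants $R,L,M,\rho$ are fixed, and $\varepsilon\le1$.

**Example 1 (a common solution).** Suppose that (2) holds, and insert a common solution $w=r^*$ into (4). The last term is nonpositive by pseudomonotonicity. Algorithm 1 therefore stops within $1+R^2/\Delta=O(\varepsilon^{-2})$ iterations, whatever the dimension.

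**Example 2 (convex minimization).** Let $F=\nabla f$ with $f$ convex, and do not assume (2). Then $\ell_p(w)\le f(w)-\min_{C^{(p)}}f$. By Claim 1 of Theorem 1, each epoch raises the minimum of $f$ over the current set by at least $2\gamma$. There are at most $MR/(2\gamma)$ complete epochs, so $O(\varepsilon^{-4})$ iterations suffice.

**Example 3 (nonexpansive constraints).** Let $F$ be monotone and $\mathcal T$ nonexpansive. Put
$$G=F+\kappa(I-\mathcal T),\qquad\kappa=2(\varepsilon+MR)/\varepsilon^2.$$
The operator $G$ is monotone and $(L+2\kappa)$-Lipschitz. Apply Example 1 to $G$ and the identity mapping. After $O(\varepsilon^{-6})$ iterations, this gives $x\in\mathcal Y$ such that
$$\langle F(x),x-z\rangle+\tfrac\kappa2\|x-\mathcal Tx\|^2\le\langle G(x),x-z\rangle\le\varepsilon,\quad\forall z\in D.$$
By the choice of $\kappa$, this point is an ε-solution. Sharper rates for monotone constraints appear in [8,9].

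**Example 4 (almost nonexpansive constraints).** In Theorem 3, replace $g$ by $g/n^2$ in (9). The new mapping is quasi-nonexpansive and $(1+1/n)$-Lipschitz. It has the same fixed points, and its values carry the same information. Any $n^{-5/2}$-solution for it is an $n^{-1/2}$-solution for the original mapping. Thus the lower bound of Theorem 3 persists, at accuracy $n^{-5/2}$, for Lipschitz constant $1+1/n$.

## 5. Discussion

1. The common solution hypothesis used in [4,5] changes the complexity of the problem. With it, $O(\varepsilon^{-2})$ evaluations suffice. Without it, no choice of inertia, step sizes, anchoring or cutting planes gives a worst-case bound polynomial in $n$ and $1/\varepsilon$.

2. For monotone operators, the difficulty requires both an operator that is not a gradient and a mapping that is not nonexpansive. Examples 2 and 3 show that removing either feature restores a polynomial bound.

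3. The subexponential bound is achieved by an ordinary extragradient iteration with stored cuts. It counts evaluations of $F$ and $\mathcal T$. The algorithm also needs $L$, $R$ and ρ, and it projects exactly onto sets described by a growing number of half-spaces.

4. The exact exponent is not determined here. For deterministic methods at accuracy $n^{-a}$, with $a\ge1/3$ fixed, it lies between $1/3$ and $1/2$. This gap parallels the one between $\log^2N$ and $\log^3N$ in [15]. The constants have not been optimized, and the lower bounds become large only in very high dimension.
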